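\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\operatorname{Pro}}

\begin{document}
\title{A Short Regret Analysis of Differentially Private\\ Distributed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short, self-contained proof of the theorem of Li, Zhou, Chen and Jiang that distributed online subgradient descent over a time-variant network is $\epsilon$-differentially private under Laplace noise, with expected regret $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex losses. The usual analysis first proves that products of the communication matrices converge geometrically. We do not need this step. Averaging contributes a negative term to the standard descent inequality, and a covering of one interval shows that this term pays for the disagreement among the learners. The resulting network constant is smaller by a factor of the number of learners. The explicit constants printed in the original theorem are not valid for all parameters. We recover them on an explicit range, and give counterexamples for small $\epsilon$ and for large feasible sets.
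\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Data often arrive as streams at many separate sites. In a distributed online learning algorithm (DOLA), each of $m$ learners processes its own stream and averages its parameter with those of its current neighbors. The aim is that every learner predicts almost as well, on the data of the whole network, as the best fixed parameter.

The exchanged parameters can reveal the data behind them. Li, Zhou, Chen and Jiang \cite{li2015} therefore add Laplace noise to each message. Their main result \cite[Theorem 2]{li2015} says that the resulting $\epsilon$-differentially private DOLA keeps the classical regret orders $O(\sqrt T)$ \cite{zinkevich} and $O(\log T)$ \cite{hazan}. Their argument imports a geometric bound on products of the communication matrices, expands every iterate in terms of all past updates, compares it with the network average, and sums the resulting convolutions.

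In this paper, we remove all four steps. When the learners average, their total squared distance to the comparator falls by an explicit amount $D_t$. If two learners are far apart, then the sum of $D_t$ over the next few rounds is large. The cost of disagreement is linear in the distance, while this gain is quadratic, so the inequality $2\sqrt{xy}\le x+y$ finishes the proof.

Our contributions are as follows.
\begin{itemize}
\item We prove both regret bounds (Theorem~\ref{thm:regret}) from two short lemmas. They hold for every learner, horizon and $\epsilon>0$, with the stepsizes, the noise and the directed time-variant networks of \cite{li2015}. We use no result on consensus or mixing.
\item The network term in our bound is $4m^3N/\eta$, where $N$ is the connectivity period and $\eta$ bounds the positive weights from below. The corresponding term in \cite{li2015} is at least $12m^4N/\eta$. We deduce the inequalities printed there, constants included, unless $\epsilon$ is very small or, in the convex case, the feasible set is very large (Theorem~\ref{thm:recover}).
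\item Exceptions of both kinds are unavoidable, because the printed inequalities are false in general (Theorem~\ref{thm:false}). They lack a term of order $1/\epsilon^2$, and the convex one grows too slowly with the diameter. Theorem~\ref{thm:regret} is the corrected statement.
\end{itemize}

Section 2 reviews earlier proofs, and Section 3 fixes the model. Section 4 states the algorithm, with privacy proved in Section 4.1 and the regret bounds in Section 4.2. Section 5 treats the printed constants and is not needed for the main proof. Section 6 concludes.

\section{Related Work}
The standard analysis of distributed subgradient methods is due to Nedi\'c and Ozdaglar \cite{nedic2009} and Ram et al.\ \cite{ram}. Yan et al.\ \cite{yan} carried it to online learning on a fixed network and obtained both regret orders. The recent monograph of Yuan et al.\ \cite[Section 2.3]{yps} presents the same scheme: a descent inequality, a mixing estimate, and an expansion of the iterates. Our potential function is that of \cite[Lemma 4.2]{ram}, where the term $D_t$ is discarded by convexity of the squared norm. Alghunaim \cite{alghunaim} avoids expanding the iterates of gradient tracking on smooth objectives. He assumes that the matrix products contract and builds a time-variant norm from them.

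The work closest to our argument is that of Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{noot}, which underlies the mixing estimate used in \cite{li2015,ram}. They combine a variance identity, a bound on the weight of cuts in $A^{\rm T}A$, an analysis of the first time each cut of the sorted values is crossed, and a Poincar\'e-type inequality. We take from them the variance identity and the idea of first crossings. We apply these directly to the noisy projected iterates, in the form of an interval covering, and never derive a contraction.

Absorbing a linear error into a quadratic decrease is also a known device. It appears in Nedi\'c's analysis of random feasibility steps \cite{nedic2011}. For fixed symmetric weights it is related to the view of distributed gradient descent as a penalty method \cite{yly,jakovetic}. We have not seen it used to dispense with the mixing estimate on networks that are connected only over time.

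On the privacy side, we use the Laplace mechanism of Dwork et al.\ \cite{dmns} and condition on the transcript, as Huang et al.\ \cite{huang} do. We claim no novelty for that part. Later private online algorithms include those of Li et al.\ \cite{li2018}, Zhu et al.\ \cite{zhu}, and Zhou and Li \cite{zhouli}. The last of these keeps the second moment of the noise, as we do, and bounds disagreement through matrix products. Our remarks on constants concern only the text \cite{li2015}.

\section{Preliminaries}
\textbf{Notation:} Superscripts index learners and subscripts index rounds. The Euclidean norm on $\mathbb{R}^n$ is $\|\cdot\|$, and $\Pro$ is the Euclidean projection onto the feasible set $W$. It is non-expansive and fixes the points of $W$.

\textbf{Distributed Online Learning:} In round $t$, learner $i$ receives a loss $f_t^i$ and gives weight $a_{ij}(t)$ to the message of learner $j$. (This weight is written $a_{ij}(t+1)$ in \cite{li2015}.) The losses and weights are arbitrary but do not depend on the noise.

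\begin{assumption}\label{as:loss}
The set $W\subset\mathbb{R}^n$ is nonempty, compact and convex, with diameter $R$. There are $\lambda\ge0$, $L>0$ and a Borel set $U\supseteq W$ on which each loss $f=f_t^i$ has a measurable subgradient map $\nabla f$ with
\begin{equation}\label{eq:convex}
f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\frac\lambda2\|x-y\|^2,
\qquad \|\nabla f(x)\|\le L\qquad(x,y\in U).
\end{equation}
\end{assumption}

The choice $U=W$ is the assumption of \cite{li2015}. By \eqref{eq:convex}, each loss is $L$-Lipschitz on $U$. Adding \eqref{eq:convex} for $(x,y)$ and $(y,x)$ gives $\lambda\|x-y\|^2\le2L\|x-y\|$, so
\begin{equation}\label{eq:lamR}
\lambda R\le 2L.
\end{equation}

\begin{assumption}\label{as:net}
There are $\eta\in(0,1)$ and an integer $N\ge1$ such that, for all $t$,
\begin{itemize}
\item[(1)] the matrix $(a_{ij}(t))$ is doubly stochastic;
\item[(2)] its diagonal is positive, and its positive entries are at least $\eta$;
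\item[(3)] the pairs $(i,j)$ with $a_{ij}(s)>0$ for some $s\in J_t:=\{t,\dots,t+N-1\}$ form a strongly connected graph.
\end{itemize}
\end{assumption}

This is the network model of \cite{ram}, which \cite{li2015} adopts. The positive diagonal is explicit in \cite{ram} and implicit in \cite{li2015}, whose Lemma 3 fails if two learners simply swap their parameters in every round.

\textbf{Differential Privacy:} The adversary may read every message.

\begin{definition}
Two inputs are \emph{adjacent} if they differ in a single loss $f_t^i$. An algorithm is \emph{$\epsilon$-differentially private} if its transcripts $Y,Y'$ on any two adjacent inputs satisfy $\Pr[Y\in\mathcal S]\le e^\epsilon\Pr[Y'\in\mathcal S]$ for all Borel sets $\mathcal S$.
\end{definition}

\section{Differentially Private Distributed Online Learning}
Algorithm 1 is the private DOLA of \cite{li2015}. For $t\ge1$, its stepsize and noise scale are
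\begin{equation}\label{eq:steps}
\alpha_t=\frac1{\lambda t}\ \text{ if }\lambda>0,\qquad
\alpha_t=\frac1{2\sqrt t}\ \text{ if }\lambda=0,\qquad
\mu_t=\frac{2\sqrt n\,L\alpha_t}{\epsilon}.
\end{equation}
All coordinates of the noise vectors $\sigma_t^i$ are independent, with density $e^{-|x|/\mu_t}/(2\mu_t)$. The initial points are public, and $\sigma_0^i=0$.

\begin{algorithm}
\caption{Private DOLA \cite{li2015}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} arbitrary points $w_0^1,\dots,w_0^m\in W$.
\FOR{$t=0,\dots,T$ and each learner $i$}
\STATE $b_t^i=\sum_j a_{ij}(t)\,(w_t^j+\sigma_t^j)$
\STATE $g_t^i=\nabla f_t^i(q_t^i)$, where $q_t^i=b_t^i$ if $b_t^i\in U$, and $q_t^i=\Pro[b_t^i]$ otherwise
\STATE $w_{t+1}^i=\Pro[b_t^i-\alpha_{t+1}g_t^i]$
\STATE send $y_{t+1}^i=w_{t+1}^i+\sigma_{t+1}^i$ to the neighbors
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 4 settles a point left open in \cite{li2015}. There the subgradient is always taken at $b_t^i$ and is assumed to obey \eqref{eq:convex}, although the noise can carry $b_t^i$ out of $W$. We take the same subgradient whenever \eqref{eq:convex} applies at $b_t^i$, and use the nearest feasible point otherwise. For losses that are convex and Lipschitz everywhere, such as the hinge loss, $U=\mathbb{R}^n$ and the second case never occurs. Remark~\ref{rem:reg} shows that it can also be omitted for their regularized versions.

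\begin{definition}
Let $f_t=\sum_i f_t^i$, and let $w^*$ minimize $\sum_{t=1}^Tf_t$ over $W$. The \emph{regret} of an arbitrary fixed learner $k$ is
\[
R_D=\sum_{t=1}^T\big[f_t(w_t^k)-f_t(w^*)\big].
\]
\end{definition}

\subsection{Privacy Analysis}

\begin{theorem}\label{thm:privacy}
Under Assumption~\ref{as:loss}, Algorithm 1 is $\epsilon$-differentially private.
\end{theorem}

\begin{proof}
The point $w_{t+1}^i$ is a function of $f_t^i$ and the earlier messages. Hence the transcript has density
\[
\prod_{t=0}^T\prod_{i=1}^m(2\mu_{t+1})^{-n}\exp\big(-\|y_{t+1}^i-w_{t+1}^i\|_1/\mu_{t+1}\big).
\]
Fix the transcript and change one loss $f_t^i$. Only $w_{t+1}^i$ changes. It moves by at most $2L\alpha_{t+1}$ in the Euclidean norm, and so by at most $2\sqrt nL\alpha_{t+1}=\epsilon\mu_{t+1}$ in the norm $\|\cdot\|_1$. The density therefore changes by a factor of at most $e^\epsilon$.
\end{proof}

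\subsection{Regret Analysis}
Write $b_t^i=c_t^i+\xi_t^i$, where $c_t^i=\sum_ja_{ij}(t)w_t^j\in W$ and $\xi_t^i=\sum_ja_{ij}(t)\sigma_t^j$. The vector $\xi_t^i$ has mean zero and is independent of $c_t^i$. For $t\ge1$,
\begin{equation}\label{eq:noise}
\E\|\xi_t^i\|^2\le2n\mu_t^2=(KL\alpha_t)^2,\qquad\text{where } K:=\frac{2\sqrt2\,n}{\epsilon}.
\end{equation}
We follow the potential, the disagreement and the local variances:
\[
\Phi_t=\sum_i\|w_t^i-w^*\|^2,\qquad
\Delta_t=\max_{i,j}\|w_t^i-w_t^j\|,\qquad
D_t^i=\sum_ja_{ij}(t)\|w_t^j-c_t^i\|^2,\qquad D_t=\sum_iD_t^i .
\]
Expanding the square gives $\sum_ja_{ij}(t)\|w_t^j-w^*\|^2=\|c_t^i-w^*\|^2+D_t^i$. The columns of the weight matrix sum to one, so
\begin{equation}\label{eq:variance}
\sum_i\|c_t^i-w^*\|^2=\Phi_t-D_t .
\end{equation}
The first lemma is the usual computation for online gradient descent \cite{zinkevich,hazan}, with $D_t$ retained.

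\begin{lemma}[Descent]\label{lem:descent}
Under Assumptions~\ref{as:loss} and~\ref{as:net},
\[
\E R_D\le\frac{mR^2}2\Big(\frac1{\alpha_{T+1}}-\lambda T\Big)
+m\big(\tfrac12+4K+K^2\big)L^2\sum_{t=1}^T\alpha_t
+\E\sum_{t=1}^T\Big(mL\Delta_t-\frac{D_t}{2\alpha_t}\Big).
\]
\end{lemma}

\begin{proof}
Fix $t\ge1$ and $i$, and drop these indices from $b,c,g,q,\xi$. Since $c\in W$, both $\|q-b\|$ and $\|q-c\|$ are at most $\|\xi\|$. Thus $\|w_t^k-q\|\le\Delta_t+\|\xi\|$ and $\|q-w^*\|^2\ge\|c-w^*\|^2-2R\|\xi\|$. By \eqref{eq:convex} and \eqref{eq:lamR},
\begin{align*}
f_t^i(w_t^k)-f_t^i(w^*)
&\le L\|w_t^k-q\|+\langle g,q-w^*\rangle-\tfrac\lambda2\|q-w^*\|^2\\
&\le L\Delta_t+4L\|\xi\|+\langle g,b-w^*\rangle-\tfrac\lambda2\|c-w^*\|^2 .
\end{align*}
Squaring $\|w_{t+1}^i-w^*\|\le\|b-\alpha_{t+1}g-w^*\|$ gives
\[
\langle g,b-w^*\rangle\le\frac{\|b-w^*\|^2-\|w_{t+1}^i-w^*\|^2}{2\alpha_{t+1}}+\frac{\alpha_{t+1}}2\|g\|^2 ,
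\]
and $\E\|b-w^*\|^2=\E\|c-w^*\|^2+\E\|\xi\|^2$. Sum over $i$, using \eqref{eq:noise}, \eqref{eq:variance} and $\alpha_{t+1}\le\alpha_t\le2\alpha_{t+1}$:
\[
\E\big[f_t(w_t^k)-f_t(w^*)\big]\le
\E\Big[\Big(\frac1{\alpha_{t+1}}-\lambda\Big)\frac{\Phi_t-D_t}2-\frac{\Phi_{t+1}}{2\alpha_{t+1}}+mL\Delta_t\Big]
+m\big(\tfrac12+4K+K^2\big)L^2\alpha_t .
\]
For both stepsizes, $\gamma_t:=1/\alpha_{t+1}-1/\alpha_t-\lambda\ge0$. As $\Phi_t\le mR^2$, the first term in the bracket is at most $(\Phi_t-D_t)/(2\alpha_t)+\gamma_tmR^2/2$. Now sum over $t$. The terms $\Phi_t/(2\alpha_t)$ telescope, and $1/\alpha_1+\sum_{t=1}^T\gamma_t=1/\alpha_{T+1}-\lambda T$.
\end{proof}

It remains to compare $\Delta_t$ with the variances. The next lemma is deterministic, and it is the only place where connectivity is used.

\begin{lemma}[Covering]\label{lem:cover}
Let $\delta_t=\sum_{s\in J_t}\max_i\|w_{s+1}^i-c_s^i\|$. Under Assumption~\ref{as:net}, for $1\le t\le T-N+1$,
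\[
\Delta_t\le\Big(\frac{2m}\eta\sum_{s\in J_t}D_s\Big)^{1/2}+2m\delta_t .
\]
\end{lemma}

\begin{proof}
Assume $\Delta_t>0$. Let $v$ be a unit vector along a longest difference $w_t^i-w_t^j$, and put $x_s^i=\langle v,w_s^i\rangle$. Number the learners so that $x_t^1\le\dots\le x_t^m$; then $\Delta_t=x_t^m-x_t^1$. Let $I_s^i$ be the smallest interval that contains $\{x_s^j:a_{ij}(s)>0\}$. Its endpoints have weight at least $\eta$ in $D_s^i$, so its length satisfies $|I_s^i|^2\le2D_s^i/\eta$.

Fix $p<m$, and split the learners into the groups $\{1,\dots,p\}$ and $\{p+1,\dots,m\}$. Let $s$ be the first round in $J_t$ with $a_{ij}(s)>0$ for some $i,j$ in different groups. It exists by connectivity. In rounds $t,\dots,s-1$ each group averages only its own values, which neither raises its maximum nor lowers its minimum. The remaining moves total at most $\delta_t$. Hence
\[
x_s^l\le x_t^p+\delta_t\quad(l\le p),\qquad x_s^l\ge x_t^{p+1}-\delta_t\quad(l>p).
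\]
Since $a_{ii}(s)>0$, the interval $I_s^i$ contains a value from each group. Widened by $\delta_t$ at both ends, it therefore covers $[x_t^p,x_t^{p+1}]$.

Let $P$ be the set of pairs $(s,i)$ obtained in this way, choosing one for each $p$. Then $|P|<m$, and the widened intervals cover $[x_t^1,x_t^m]$. So $\Delta_t\le\sum_{(s,i)\in P}(|I_s^i|+2\delta_t)$, and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:loss} and~\ref{as:net} hold, and put
\[
\Gamma=\frac{m^3N}{\eta},\qquad C=4\Gamma+6m^{5/2}NK+mK^2 .
\]
For every $\epsilon>0$, every $T\ge1$ and every learner, Algorithm 1 satisfies
\begin{align}
\E R_D&\le\frac{CL^2}{\lambda}(1+\log T)+mNLR&&\text{if }\lambda>0,\label{eq:log}\\
\E R_D&\le CL^2\Big(\sqrt T-\frac12\Big)+mR^2\sqrt{T+1}+mLR\min\{N,T\}&&\text{if }\lambda=0.\label{eq:sqrt}
\end{align}
\end{theorem}

\begin{proof}
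Let $t\le T-N+1$. Lemma~\ref{lem:cover}, the inequality $2\sqrt{xy}\le x+y$, and $\alpha_s\le\alpha_t$ for $s\in J_t$ give
\begin{equation}\label{eq:absorb}
mL\Delta_t\le\frac1N\sum_{s\in J_t}\frac{D_s}{2\alpha_s}+\Gamma L^2\alpha_t+2m^2L\delta_t .
\end{equation}
Since $c_s^i\in W$, we have $\|w_{s+1}^i-c_s^i\|\le\alpha_{s+1}\|g_s^i\|+\|\xi_s^i\|$. By \eqref{eq:noise}, $\E\max_i\|\xi_s^i\|\le(\sum_i\E\|\xi_s^i\|^2)^{1/2}\le\sqrt mKL\alpha_s$. Thus $\E\delta_t\le N(1+\sqrt mK)L\alpha_t$.

Sum \eqref{eq:absorb} over these $t$, noting that each round lies in at most $N$ of the windows $J_t$. For the remaining $t$ use $\Delta_t\le R$. We get
\[
\E\sum_{t=1}^T\Big(mL\Delta_t-\frac{D_t}{2\alpha_t}\Big)
\le\big(\Gamma+2m^2N(1+\sqrt mK)\big)L^2\sum_{t=1}^T\alpha_t+mLR\min\{N-1,T\}.
\]
Insert this in Lemma~\ref{lem:descent}. The coefficient of $L^2\sum_t\alpha_t$ is then at most $C$. If $\lambda>0$, then $\sum_t\alpha_t\le(1+\log T)/\lambda$, and the first term of Lemma~\ref{lem:descent} is $m\lambda R^2/2\le mLR$. If $\lambda=0$, then $\sum_t\alpha_t\le\sqrt T-\frac12$, and that term is $mR^2\sqrt{T+1}$.
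\end{proof}

\begin{remark}\label{rem:reg}
Suppose that each loss is $\frac\lambda2\|w\|^2$ plus a convex $L_0$-Lipschitz function on $\mathbb{R}^n$, with $\lambda>0$, and let $L=L_0+\lambda\max_{w\in W}\|w\|$. Then one may always take $q_t^i=b_t^i$. The quadratic term cancels in the proof of Theorem~\ref{thm:privacy}. In the regret proof, the size of $g$ now enters only twice. From $\|g\|\le L+\lambda\|\xi\|$ and $\lambda\alpha_t\le1$ we get $\frac12\alpha_{t+1}\E\|g\|^2\le(1+K^2)L^2\alpha_t$ and $\alpha_{t+1}\|g\|\le L\alpha_t+\|\xi\|$. So \eqref{eq:log} holds with $2C$ in place of $C$.
\end{remark}

\section{Application to the Original Regret Bounds}
Let $H_T=(1+\log T)/\lambda$ if $\lambda>0$, and $H_T=\sqrt T-\frac12$ if $\lambda=0$. Put
\[
\theta=\Big(1-\frac\eta{4m^2}\Big)^{-2},\qquad\beta=\Big(1-\frac\eta{4m^2}\Big)^{1/N},\qquad B=\frac{\beta\theta}{1-\beta}.
\]
In this notation, the two inequalities of \cite[Theorem 2]{li2015} read
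\begin{equation}\label{eq:printed}
\E R_D\le\Big[mL\Big(R+3BmL+\frac{13}2L\Big)+\Big(3BmL+\frac{2L+1}{2m}\Big)mKL\Big]H_T+\frac{mR}2 .
\end{equation}
The inequality printed for $\lambda=0$ has a stray factor $1/\lambda$ in its first term. We have removed it, as the derivation in \cite{li2015} requires.

\subsection{Recovering the Printed Constants}

\begin{theorem}\label{thm:recover}
Let Assumptions~\ref{as:loss} and~\ref{as:net} hold and let $\epsilon\ge n/(2\Gamma)$. If $\lambda=0$, suppose also that $R\le L\sqrt\Gamma$. Then \eqref{eq:printed} holds for all $T\ge1$.
\end{theorem}

\begin{proof}
With $x=\eta/(4m^2)$, Bernoulli's inequality gives $1/\beta-1\le x/(N(1-x))$. So $B\ge N/x$, and the right side of \eqref{eq:printed} is at least
\[
3Bm^2(1+K)L^2H_T\ge12m\Gamma(1+K)L^2H_T .
\]
The condition on $\epsilon$ gives $K\le6\Gamma$, whence $C\le m\Gamma(4+12K)$. It suffices to show that the other terms in Theorem~\ref{thm:regret} total at most $5m\Gamma L^2H_T$. For $\lambda>0$, \eqref{eq:lamR} gives $mNLR\le2\Gamma L^2H_T$. For $\lambda=0$, use $R\le L\sqrt\Gamma$ together with $\sqrt{T+1}\le3H_T$ and $\min\{N,T\}\le\sqrt{NT}\le2\sqrt\Gamma H_T$.
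\end{proof}

For example, with $64$ learners in dimension $10$, as in the synthetic experiments of \cite{li2015}, every $\epsilon\ge2\cdot10^{-5}$ is allowed.

\subsection{Necessity of the Corrections}
The right side of \eqref{eq:printed} is affine in $1/\epsilon$ and in $R$. Neither dependence is correct.

\begin{theorem}\label{thm:false}
\emph{(a)} For all $m,n$ and each stepsize rule in \eqref{eq:steps}, there is an instance, independent of $\epsilon$, on which
\[
\liminf_{T\to\infty}\frac{\E R_D}{H_T}\ge\frac{n^2L^2}{\epsilon^2}\qquad\text{for every }\epsilon>0.
\]
Hence \eqref{eq:printed} fails for small $\epsilon$, and the order $1/\epsilon^2$ in Theorem~\ref{thm:regret} is optimal for this algorithm.

\emph{(b)} For $\lambda=0$, any network and any $\epsilon$, inequality \eqref{eq:printed} fails on an instance with large $R$.
\end{theorem}

\begin{proof}
(a) Take $U=W=[-1,1]^n$ and the losses $\frac12\|w-x\|^2$ with data $x\in W$. They satisfy \eqref{eq:convex} with $L=2\sqrt n$, both for $\lambda=1$ and for $\lambda=0$. Let all data and initial points be $0$, and let $a_{ij}(t)=1/m$. Then $w^*=0$, and all learners hold the same point.

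Let $z_t$ be one coordinate of that point, and $\zeta_t$ the same coordinate of $\xi_t^i$. Since $\alpha_{t+1}\le\alpha_t\le1$, the update gives
\[
1\ge|z_{t+1}|\ge(1-\alpha_t)\min\{|z_t+\zeta_t|,1\}.
\]
(This also holds if the gradient is always taken at $b_t^i$.) Let $h(z)=1-\cos\pi z=2\sin^2(\pi z/2)$. The sine is increasing and concave on $[0,\pi/2]$, and $h$ is maximal at $\pm1$. So $h(z_{t+1})\ge(1-\alpha_t)^2h(z_t+\zeta_t)$.

Write $\mu_t=\nu\alpha_t$ and $\kappa=\pi^2\nu^2/m$. The variable $\zeta_t$ is symmetric and independent of $z_t$. It is the mean of $m$ independent Laplace variables, so
\[
\varphi_t:=\E\cos\pi\zeta_t=(1+\pi^2\mu_t^2/m^2)^{-m}=1-(\kappa+o(1))\alpha_t^2 .
\]
For all large $t$, the means $u_t=\E h(z_t)$ therefore satisfy
\[
u_{t+1}\ge(1-\alpha_t)^2(\varphi_tu_t+1-\varphi_t)\ge(1-3\alpha_t)u_t+\tfrac34\kappa\alpha_t^2 .
\]
Dividing by $\alpha_t\ge\alpha_{t+1}$ yields
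\[
\frac{u_{t+1}}{\alpha_{t+1}}-\frac\kappa4\ge(1-3\alpha_t)\Big(\frac{u_t}{\alpha_t}-\frac\kappa4\Big).
\]
As $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, it follows that $\liminf u_t/\alpha_t\ge\kappa/4$. Since $h(z)\le\pi^2z^2/2$, the expected regret in round $t$ is at least $mnu_t/\pi^2\ge(n\nu^2/4-o(1))\alpha_t$. Finally, $n\nu^2/4=n^2L^2/\epsilon^2$ and $\sum_{t\le T}\alpha_t\sim H_T$.

(b) Take $n=L=1$, $W=[0,R]$, $U=\mathbb{R}$, $f_t^i(w)=w$, $w_0^i=R$ and $T=4$. By induction, $R-w_t^k\le\sum_{s<t}(\alpha_{s+1}+\max_i|\xi_s^i|)$, and this bound does not depend on $R$. As $R\to\infty$, the left side of \eqref{eq:printed} is $4mR-O(1)$, while the right side is $2mR+O(1)$.
\end{proof}

In \cite{li2015}, the term of order $1/\epsilon^2$ is lost in the last display of the proof of Lemma 6, where a squared norm of the noise is bounded by a first power.

\section{Conclusion and Discussion}
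The $O(\sqrt T)$ and $O(\log T)$ regret bounds for the private DOLA follow from one descent inequality and one interval covering. Keeping the variance removed by averaging makes a separate convergence theory for the network unnecessary. It also saves a factor of $m$ in the network term and removes $1/\eta$ from the terms that involve the noise. The regret proof uses only the independence, mean and variance of the noise, so it applies to other noise distributions as well.

We have not determined the exact value of $\epsilon$ at which \eqref{eq:printed} begins to fail. In particular, the coefficient of $n^2L^2/\epsilon^2$ is $8m$ in our upper bound and $1$ in our lower bound, and we leave its true dependence on $m$ open.

\begin{thebibliography}{99}

\bibitem{li2015}
C.~Li, P.~Zhou, G.~Chen, and T.~Jiang, ``Differentially private distributed online learning,'' arXiv:1505.06556, 2015.

\bibitem{zinkevich}
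M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003, pp. 928--936.

\bibitem{hazan}
E.~Hazan, A.~Agarwal, and S.~Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Machine Learning}, vol.~69, pp. 169--192, 2007.

\bibitem{nedic2009}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~1, pp. 48--61, 2009.

\bibitem{ram}
S.~S. Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{J. Optimization Theory and Applications}, vol. 147, no.~3, pp. 516--545, 2010. Numbering as in arXiv:0811.2595.

\bibitem{yan}
F.~Yan, S.~Sundaram, S.~V.~N. Vishwanathan, and Y.~Qi, ``Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties,'' \emph{IEEE Trans. Knowledge and Data Engineering}, vol.~25, no.~11, pp. 2483--2493, 2013.

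\bibitem{yps}
D.~Yuan, A.~Proutiere, and G.~Shi, \emph{Multi-agent Online Optimization}, arXiv:2612.43892.

\bibitem{alghunaim}
S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{noot}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Automatic Control}, vol.~54, no.~11, pp. 2506--2517, 2009.

\bibitem{nedic2011}
A.~Nedi\'c, ``Random algorithms for convex minimization problems,'' \emph{Mathematical Programming}, vol. 129, pp. 225--253, 2011.

\bibitem{yly}
K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient descent,'' arXiv:1310.7063, 2013.

\bibitem{jakovetic}
D.~Jakoveti\'c, D.~Bajovi\'c, N.~Kreji\'c, and N.~Krklec Jerinki\'c, ``Distributed gradient methods with variable number of working nodes,'' arXiv:1504.04049, 2015.

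\bibitem{dmns}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006, pp. 265--284.

\bibitem{huang}
Z.~Huang, S.~Mitra, and N.~Vaidya, ``Differentially private distributed optimization,'' in \emph{Proc. ICDCN}, 2015. arXiv:1401.2596.

\bibitem{li2018}
C.~Li, P.~Zhou, L.~Xiong, Q.~Wang, and T.~Wang, ``Differentially private distributed online learning,'' \emph{IEEE Trans. Knowledge and Data Engineering}, vol.~30, no.~8, 2018.

\bibitem{zhu}
J.~Zhu, C.~Xu, J.~Guan, and D.~O. Wu, ``Differentially private distributed online algorithms over time-varying directed networks,'' \emph{IEEE Trans. Signal and Information Processing over Networks}, vol.~4, no.~1, 2018.

\bibitem{zhouli}
Y.~Zhou and T.~Li, ``Privacy-preserving distributed online mirror descent for nonconvex optimization,'' arXiv:2501.04222, 2025.

\end{thebibliography}
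\end{document}
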